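# Degrees of Freedom of a Peak-Limited Channel: Szegő-Type Bounds at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many independent signals per unit time can pass through a filter when both the input and the noise are limited in amplitude? For energy norms, Szegő's theorem answers this from the gain $|\hat h|$. For peak norms the gain does not suffice. For any real integrable impulse response $h$, in discrete or continuous time, put

$$\sigma(\epsilon)=\inf_{\|g\|_1\le\epsilon}\int\min\Big\{1,\frac{|\hat h(\theta)-\hat g(\theta)|^2}{\epsilon^2}\Big\}\,d\theta .$$

We prove that $\sigma$ gives the largest density of instants at which the output can be prescribed arbitrarily within $\pm\epsilon$, up to absolute constants in the density and in the level. The degrees of freedom per unit time obey the same bounds, except for a logarithmic factor in the upper bound that cannot be removed. In continuous time this logarithm involves the $L^1$ modulus of continuity of $h$. To the same accuracy, the zero-error capacity is a water-filling integral plus $\sigma$. The proofs rest on a dimension-free substitute for the singular value decomposition, valid for all compact peak-limited channels given by real integrable kernels.

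## I. Introduction

Somaraju and Trumpf [1] define the number of degrees of freedom at level $\epsilon$ for a compact channel operator between normed spaces. Their generalised singular values are the Kolmogorov numbers [2]. Amplitude constraints are among their reasons for leaving Hilbert space. The definition raises two questions. Does it count signals that can really be sent independently? Can it be evaluated for a channel as basic as a time-invariant filter?

For energy norms both answers are classical. The singular value decomposition (SVD) supplies the independent signals. By Szegő's theorem [3], their number per unit time is the measure of $\{|\hat h|>\epsilon\}$, provided that $\{|\hat h|=\epsilon\}$ is a null set. The associated $\epsilon$-capacity was studied by Root [4].

Much less is known for peak norms. Honig, Steiglitz, Gopinath and Boyd [5] give upper and lower bounds on the throughput of an amplitude-limited filter with a finite-precision receiver. We know of no earlier bounds guaranteed to be close for all filters. The $\ell^p$-dimension studied by Gournay [6] concerns the limit $\epsilon\to0$. General comparisons between $s$-numbers, such as the recent one of Ullrich [7], lose a power of the index in the level. They give nothing per unit time, because the index grows with the observation time.

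We answer both questions for peak norms, up to absolute constants and a logarithm. The number of outputs that can be set independently is characterised, up to constants, by a decomposition of the channel into three terms. It differs from the number of degrees of freedom by at most a logarithmic factor, after a constant change of level. For a real integrable filter, the decomposition reduces to the integral $\sigma(\epsilon)$.

The number of independent outputs is the fat-shattering dimension of the set of received signals. Rudelson and Vershynin [8] bound the metric entropy of arbitrary bounded classes by this dimension. Our bound is on the dimension of an approximating *linear space*, and such a bound fails for arbitrary classes. The closest relatives of the decomposition that we know are Rosenthal's theorem on subspaces of $L^1$ [9] and its quantitative forms [10], which relate copies of $\ell_1^n$ to changes of density. Here a finite-rank term makes all constants independent of the dimension and of the norm of the channel.

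The proof combines Lewis weights [11] with maximal-volume selection [12]. It also uses Barthe's inequality [13], the Sauer–Shelah lemma in the manner of Elton [14], and a theorem of Carl and Pajor [15].

### A. Channel Model

All signals are real. The transmitter functions form the space $L^\infty(\Omega,\mu)$, where $\mu$ is a non-zero $\sigma$-finite measure. An input $x$ is *admissible* if $\|x\|_\infty\le1$. The receiver measures the outputs

$$(Tx)(t)=\int_\Omega a_t\,x\,d\mu,\qquad t\in\mathcal T,$$

in the supremum norm. We call the functions $a_t\in L^1(\mu)$ the *rows* of $T$. We assume that they form a totally bounded subset of $L^1(\mu)$, which is equivalent to compactness of $T$. Such an operator is a *peak-limited channel*. Every real matrix is an example.

As in [1], $\mathcal N(\epsilon)$ is the least dimension of a subspace within distance $\epsilon$ of $Tx$ for all admissible $x$.

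For a time-invariant channel, time is $\mathbb Z$ or $\mathbb R$, and frequency ranges over $[0,1)$ or $\mathbb R$ respectively. In discrete time, integrals over time are sums. Given $h\in L^1$, we write

$$\hat h(\theta)=\int h(t)e^{-2\pi it\theta}\,dt,\qquad T_Nx=(h*x)\big|_{[0,N)},\quad N\in\mathbb Z^+ .$$

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $|\cdot|$ for Euclidean norms and for the size or measure of a set. Finally,

$$\varphi(n,M)=n\log(e+M/n),\qquad \varphi(0,M)=0 .$$

This function is continuous, homogeneous of degree one and non-decreasing in each variable.

### B. Outline

Section II shows by example why the Hilbert space formula fails. Section III states the decomposition theorem and its consequences for filters and for memoryless channels. Section IV concludes. The proofs are collected in the Appendix.

## II. Motivation

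In Hilbert space the SVD splits a channel into an operator of rank $\mathcal N(\epsilon)$ and an operator of norm at most $\epsilon$. Modes with gain below the noise level are useless. A peak detector behaves differently, because many weak modes can add coherently at one instant.

We measure what such a receiver can use as follows.

**Definition 2.1 (Independent outputs).** A finite set $I\subset\mathcal T$ is *independent at level $\epsilon$* if every vector in $[-\epsilon,\epsilon]^I$ equals $(Tx)|_I$ for some admissible $x$. The largest size of such a set is $\mathcal V(\epsilon)$.

An independent set provides $|I|$ scalar sub-channels without interference. The encoder may be nonlinear, but the receiver only reads samples.

The admissible outputs on $I$ form a compact convex set with support function $c\mapsto\|\sum c_ta_t\|_1$. Hence $I$ is independent at level $\epsilon$ if and only if

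$$\Big\|\sum_{t\in I}c_ta_t\Big\|_1\ge\epsilon\sum_{t\in I}|c_t|\qquad\text{for all }c\in\mathbb R^I. \tag{1}$$

Any subspace of dimension less than $|I|$ is annihilated by a non-zero $c$ supported on $I$. Therefore

$$\mathcal V(\epsilon')\le\mathcal N(\epsilon)\qquad\text{for }\epsilon'>\epsilon. \tag{2}$$

### A. Examples

All three examples are in discrete time.

**Example 2.1 (The gain does not suffice).** Let $\hat h(\theta)=e^{i\lambda\sin2\pi\theta}$, so that $|\hat h|=1$. For $\lambda=0$ there are no degrees of freedom at any level $\epsilon\ge1$.

As $\lambda\to\infty$, the taps tend to zero uniformly by van der Corput's lemma. Since $\|h\|_2=1$, it follows that $\|h\|_1\to\infty$. By (1), sufficiently widely spaced samples are independent at any given level below $\|h\|_1$. Thus a filter with the same gain has a positive density of degrees of freedom at an arbitrarily high level.

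**Example 2.2 (Spread spectrum).** Let $h_k=s_k/m$ for $0\le k<m$, with independent random signs $s_k$, and let $m$ be large. With high probability:

- every off-peak aperiodic autocorrelation of $s$ is at most $m/2$, by Hoeffding's inequality;
- $\sup|\hat h|=O(\sqrt{\log m/m})$, by the Salem–Zygmund bound.

Fix such signs. The Szegő count at level $1/8$ is then zero.

Divide time into frames of length $3m$. In each frame send the reversed sign pattern, ending at one of the positions $m,\dots,2m-1$. The response stays in the frame. It equals $1$ at the chosen position and is at most $1/2$ elsewhere. This gives $m^{\lfloor N/3m\rfloor}$ outputs in the unit ball, at mutual distance at least $1/2$.

If these outputs lie within $1/8$ of a subspace of dimension $D$, a volume comparison in that subspace bounds their number by $10^D$. So there are at least $\log m/(7m)$ degrees of freedom per sample at level $1/8$.

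**Example 2.3 (Moving average).** Let $h_k=1/m$ for $0\le k<m$. Samples spaced $m$ apart are independent at level $1$. Consecutive outputs differ by at most $2/m$. Approximation by step functions therefore gives at most $2/(m\epsilon)$ degrees of freedom per sample at level $\epsilon$.

Example 2.2 suggests adding a third term to the SVD splitting, whose rows are small in a quadratic sense although they are not small in $L^1$.

## III. Main Results

### A. A Substitute for the Singular Value Decomposition

**Definition 3.1.** Let $n\ge0$ and $\epsilon>0$. An *$(n,\epsilon)$-decomposition* of $T$ is a splitting $T=T_0+T_1+T_2$ into operators with integrable rows such that:

1. the rows of $T_0$ span a space of dimension at most $n$;
2. every row $r$ of $T_1$ satisfies $\|r\|_1\le\epsilon$;
3. there is a weight $w\ge0$ with $\int w\,d\mu\le n$ such that every row $r$ of $T_2$ satisfies $\int r^2/w\,d\mu\le\epsilon^2$.

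Here $0/0=0$.

**Theorem 3.1.** Let $T$ be a peak-limited channel and let $\epsilon>0$.

1. $T$ has a $(4\mathcal V(\epsilon),100\epsilon)$-decomposition.
2. If $T$ has an $(n,\epsilon)$-decomposition, then $\mathcal V(4\epsilon)\le2n$.
3. If $T$ has an $(n,\epsilon)$-decomposition and every row is within $L^1$ distance $\eta\ge0$ of one of $M$ selected rows, then $\mathcal N(2\epsilon+\eta)\le C\varphi(n,M)$.

Parts 1 and 2 involve neither the number of inputs, nor the number of outputs, nor $\|T\|$. Parts 1 and 3 give a converse to (2).

**Corollary 3.1.** Suppose every row of a peak-limited channel is within $L^1$ distance $\epsilon$ of one of $M$ selected rows. This holds, in particular, if there are $M$ outputs. Then

$$\mathcal N(201\epsilon)\le C\,\mathcal V(\epsilon)\log\Big(e+\frac{M}{\mathcal V(\epsilon)}\Big).$$

The constraint on the transmitter matters here. Consider an $M\times M$ Hadamard matrix with inputs in the unit ball of $\ell^1$. Orthogonality of the columns gives $\mathcal N(1/2)\ge3M/4$. However, a random signed sum of $k$ rows has expected supremum norm at most $\sqrt{2k\log 2M}$. So at most $2\epsilon^{-2}\log2M$ outputs are independent at level $\epsilon$.

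### B. Degrees of Freedom of Time-Invariant Channels

Write $\mathcal N_N$ and $\mathcal V_N$ for the two counts of $T_N$. Both are subadditive in $N$, so the limits

$$d(\epsilon)=\lim_{N\to\infty}\frac{\mathcal N_N(\epsilon)}N,\qquad v(\epsilon)=\lim_{N\to\infty}\frac{\mathcal V_N(\epsilon)}N$$

exist.

**Definition 3.2.** The *smoothed bandwidth* of $h$ at level $\epsilon$ is

$$\sigma(\epsilon)=\inf_{\|g\|_1\le\epsilon}\int\min\Big\{1,\frac{|\hat h(\theta)-\hat g(\theta)|^2}{\epsilon^2}\Big\}\,d\theta ,$$

where $g$ is real.

We also need a sampling rate $b(\epsilon)$. In discrete time put $b(\epsilon)=1$. In continuous time let $b(\epsilon)$ be any positive number such that $\|h(\cdot+s)-h\|_1\le\epsilon$ whenever $|s|\le1/b(\epsilon)$.

**Theorem 3.2.** For every real $h\in L^1$, in discrete or continuous time, and every $\epsilon>0$,

$$\frac{\sigma(203\epsilon)}{604}\le v(\epsilon)\le2\,\sigma(\epsilon/8) \tag{3}$$

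and

$$\frac{\sigma(406\epsilon)}{604}\le d(\epsilon)\le C\,\varphi\big(\sigma(\epsilon/5),b(\epsilon/5)\big). \tag{4}$$

To compare this with Szegő's theorem, note that $\|g\|_1$ is the norm of convolution by $g$ on $L^\infty$. Its counterpart on $L^2$ is $\sup|\hat g|$. Minimising instead over multipliers bounded by $\epsilon$ gives a value between $|\{|\hat h|>2\epsilon\}|$ and $|\{|\hat h|>\epsilon\}|$. Thus one expression describes both cases, with the perturbation measured in the operator norm of the channel.

The smoothed bandwidth can be estimated by a convex program. With $S=\{|\hat h|>2\epsilon\}$,

$$\sigma(\epsilon)\le|S|+\epsilon^{-2}\inf_{\|g\|_1\le\epsilon}\int_{S^c}|\hat h-\hat g|^2\le9\sigma(\epsilon).$$

Indeed, $|\hat h-\hat g|>\epsilon$ on $S$ and $|\hat h-\hat g|\le3\epsilon$ off $S$. The middle expression is a least squares problem with an $L^1$ constraint.

Both orders of magnitude in (4) occur. In Example 2.2 the choice $g=0$ gives $\sigma(\epsilon)\le1/(m\epsilon^2)$, whereas $d(1/8)\ge\log m/(7m)$. So no change of constants removes the logarithm. In Example 2.3 we have $d(\epsilon)\le2/(m\epsilon)$, whereas (3) gives $\sigma(1/8)\ge1/(2m)$. So the logarithm cannot be inserted in the lower bound.

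### C. Capacity

Let $\mathcal P_N(\epsilon)$ be the largest number of admissible inputs whose images under $T_N$ are at mutual distance greater than $2\epsilon$. These inputs can be decoded without error under any noise of amplitude at most $\epsilon$. Put

$$c(\epsilon)=\limsup_{N\to\infty}\frac{\log\mathcal P_N(\epsilon)}N,\qquad \Lambda(\epsilon)=\int\log_+\frac{|\hat h(\theta)|}{2\epsilon}\,d\theta .$$

**Theorem 3.3.** For every real $h\in L^1$, in discrete or continuous time, and every $\epsilon>0$,

$$\max\Big\{\Lambda(\epsilon),\frac{\sigma(406\epsilon)}{900}\Big\}\le c(\epsilon)\le\Lambda(\epsilon)+C\,\varphi\big(\sigma(\epsilon/5),b(\epsilon/5)\big).$$

The bound $c\ge\Lambda$ is the standard volume argument relating eigenvalues to entropy [16]. The other two bounds show that the smoothed bandwidth accounts for what this argument misses. In Example 2.2, $\Lambda(1/8)=0$ while $c(1/8)\ge\log m/(3m)$. The logarithm is therefore needed here too.

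### D. Memoryless Channels

The third term of the decomposition also has a probabilistic meaning. Let $W(y|u)$ be a memoryless channel with finite alphabets and Shannon capacity $C_W$. The distributions $W^{\otimes k}(\cdot|u)$, indexed by input words $u$, are the rows of a peak-limited channel. This channel maps a bounded function of the received word to its conditional expectation.

**Proposition 3.4.** For this operator and every fixed $0<\epsilon<1$,

$$\lim_{k\to\infty}\frac{\log\mathcal N(\epsilon)}k=\lim_{k\to\infty}\frac{\log\mathcal V(\epsilon)}k=C_W .$$

The proof uses the truncation familiar from channel resolvability [17].

## IV. Conclusion

For a real peak-limited channel, the number of independent outputs is characterised up to absolute constants by a three-term decomposition. The degrees of freedom of [1] exceed this number by at most a logarithmic factor, after a constant change of level. For an integrable filter, both counts are governed by the smoothed bandwidth, which depends on the phase of the filter as well as on its gain. The same quantity corrects the water-filling integral for the zero-error capacity.

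These results are two-sided estimates rather than exact limits, and the constants have not been optimised. We have not determined where a given filter lies within the logarithmic gap in (4). We also do not know whether the analogous formula holds in $L^p$ for $2<p<\infty$.

## Appendix: Proofs of Theorems

We use four published results. Below, $\gamma$ is standard Gaussian measure.

**Carl–Pajor [15].** If $u:\ell_1^M\to\ell^2$ has norm at most one and $1\le k\le M$, then the restriction of $u$ to some subspace of codimension less than $k$ has norm at most $C\sqrt{\log(1+M/k)/k}$.

**Barthe [13].** Let $u_j\in\mathbb R^n$ be finitely many unit vectors, and let $w_j>0$ satisfy $\sum w_ju_ju_j^\top=\mathrm{Id}$. If non-negative integrable functions satisfy $f(\sum w_j\xi_ju_j)\ge\prod f_j(\xi_j)^{w_j}$ for all real $\xi_j$, then $\int f\ge\prod(\int f_j)^{w_j}$.

**Anderson [18].** Adding an independent random vector to a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set.

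**Sauer–Shelah [19].** A subset of $\{-1,1\}^n$ with more than $\sum_{i\le k}\binom ni$ elements projects onto $\{-1,1\}^J$ for some $J$ with $|J|>k$.

**Lemma A.1.** Let $B:\ell^2\to\mathbb R^M$ have rows of Euclidean norm at most one, and let $\mathcal E=\{Bz:|z|^2\le n\}$. In the supremum norm, $\mathcal E$ lies within distance $1$ of a subspace of dimension at most $C\varphi(n,M)$. It can also be covered by $\exp(C\varphi(n,M))$ balls of radius $2$.

*Proof.* Assume $n>0$, and take $k=\lceil C_1\varphi(n,M)\rceil\ge n$ with $C_1$ a large absolute constant. If $k>M$, use the whole space. Otherwise the Carl–Pajor theorem, applied to $B^\top$, gives a subspace $F$ of codimension less than $k$ on which $\sqrt n\,|B^\top c|\le\|c\|_1$. For $|z|^2\le n$, duality gives

$$\operatorname{dist}_\infty(Bz,F^\perp)=\sup_{c\in F,\ \|c\|_1\le1}\langle B^\top c,z\rangle\le1 .$$

The covering bound follows by the usual chaining. By scaling, for each $j\ge0$ the set $\mathcal E$ lies within $2^j$ of a subspace $V_j$ of dimension at most $C\varphi(4^{-j}n,M)$.

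Consider the part of $\mathcal E$ in a ball of radius $2^{j+2}$. Its approximants in $V_j$ have diameter at most $10\cdot2^j$, so they have a $2^j$-net of size at most $21^{\dim V_j}$. That part is therefore covered by the same number of balls of radius $2^{j+1}$. Start from a single large ball and descend to $j=0$. The claim follows from $\sum_j\varphi(4^{-j}n,M)\le C\varphi(n,M)$. ∎

**Lemma A.2.** Let $u_j,w_j$ be as in Barthe's theorem, with $n\ge1$. Put

$$Z_0=\Big\{\sum w_jx_ju_j:|x_j|\le1\Big\},\qquad Z=G^{1/2}Z_0,$$

where $G$ is positive definite and $\operatorname{tr}G^{-1}\le n$. Then the projection of $Z$ onto some set $J$ of more than $n/4$ coordinates contains $[-1/27,1/27]^J$.

*Proof.* Taking traces gives $\sum w_j=n$. If $z=\sum w_j\xi_ju_j$, then $|z|^2\le\sum w_j\xi_j^2$ by Cauchy–Schwarz. We may therefore apply Barthe's theorem to the Gaussian densities restricted to $3Z_0$ and to $[-3,3]$. It gives $\gamma(3Z_0)\ge0.997^n$.

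Now $\gamma(9Z)$ is the probability that a centred Gaussian vector with covariance $G^{-1}/9$ lies in $3Z_0$. By Anderson's theorem, this is at least the same probability for covariance $\mathrm{Id}+G^{-1}/9$. The density for the latter covariance is at least $\det(\mathrm{Id}+G^{-1}/9)^{-1/2}\ge e^{-n/18}$ times the standard density. Hence

$$\gamma(9Z)\ge e^{-n/18}\,0.997^n .$$

For a symmetric set $K$ and a vector $y$,

$$\gamma(K-y)=e^{-|y|^2/2}\int_K\cosh\langle z,y\rangle\,d\gamma(z)\ge e^{-|y|^2/2}\gamma(K).$$

So for every $s\in\{-1,1\}^n$,

$$\gamma(9Z-s/3)\ge(0.997\,e^{-1/9})^n>0.89^n .$$

Summing over $s$, we find a point $z$ such that $z+s/3\in9Z$ for more than $1.78^n$ sign vectors.

Since $\sum_{i\le n/4}\binom ni\le(4\cdot3^{-3/4})^n<1.76^n$, these sign vectors take all patterns on some $J$ with $|J|>n/4$. The projection of $9Z$ onto $J$ thus contains $z|_J+[-1/3,1/3]^J$. Being symmetric and convex, it also contains $[-1/3,1/3]^J$. ∎

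**Theorem 3.1.** *A peak-limited channel has a $(4\mathcal V(\epsilon),100\epsilon)$-decomposition. An $(n,\epsilon)$-decomposition implies $\mathcal V(4\epsilon)\le2n$. If the rows have an $\eta$-net of $M$ rows, it also implies $\mathcal N(2\epsilon+\eta)\le C\varphi(n,M)$.*

*Proof outline.* We select a set of rows that maximises a weighted Gram determinant, with the weights chosen to minimise it. Adding a row cannot improve the value, and this yields the decomposition. Removing a row cannot improve it either, and this yields the hypothesis of Lemma A.2.

*Proof of part 1.* Scale $T$ so that $\epsilon=1/28$, and put $\eta=1/27-1/28$.

**Step a: reduction to a matrix.** Select a finite $\eta$-net of rows. Approximate each selected row within $\eta$ by a simple function. We can arrange that these functions are constant and non-zero on each of finitely many common disjoint sets $\Omega_j$ of finite positive measure, and vanish elsewhere. Their integrals over the $\Omega_j$ form a matrix $A$ with no zero entry.

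By (1), a set independent for $A$ at level $1/27$ is independent for $T$ at level $1/28$. A decomposition of $A$ gives one of $T$: spread each entry and each weight uniformly over its set $\Omega_j$, and assign each row of $T$ to the first selected row within distance $\eta$. This adds at most $2\eta$ to the row norms of $T_1$.

It therefore suffices to find $n$ such that $A$ has an $(n,\sqrt{4e})$-decomposition and at least $n/4$ independent outputs at level $1/27$. Indeed, $\sqrt{4e}+2\eta<100/28$.

**Step b: the potential.** Let $I$ index linearly independent rows of $A$, and let $A_I$ be the corresponding submatrix. For positive weights $w=(w_j)$ define

$$G_I(w)=A_I\operatorname{diag}(w)^{-1}A_I^\top,\qquad F_I(w)=\log\det G_I(w)+\sum_jw_j-|I|,$$

and put $\Phi(I)=\inf_wF_I(w)$. The empty determinant is one, so $\Phi(\emptyset)=0$.

Let $\tau_j(I,w)$ be the $j$th diagonal entry of the orthogonal projection onto the row space of $A_I\operatorname{diag}(w)^{-1/2}$. These numbers sum to $|I|$ and do not increase when a row is removed. Also,

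$$\frac{\partial\log\det G_I(w)}{\partial\log w_j}=-\tau_j(I,w).$$

The Cauchy–Binet formula gives

$$\det G_I(w)=\sum_{|J|=|I|}\det(A_{I,J})^2\prod_{j\in J}w_j^{-1}.$$

Thus $\log\det G_I$ is convex in the variables $\log w_j$, and

$$F_I(w')-F_I(w)\ge\sum_j\Big(w_j'-w_j-\tau_j(I,w)\log\frac{w_j'}{w_j}\Big). \tag{5}$$

If $I\ne\emptyset$, every column of $A_I$ is non-zero and so belongs to a column basis. The Cauchy–Binet formula then shows that $F_I\to\infty$ when any weight tends to $0$ or $\infty$. The infimum is therefore attained. At a minimiser, $\tau_j(I,w)=w_j$, and hence $\sum w_j=|I|$.

Finally, let $\rho(i,I,w)$ be the distance from row $i$ to the span of the rows in $I$, in the norm $(\sum r_j^2/w_j)^{1/2}$. When this distance is positive,

$$F_{I\cup\{i\}}(w)=F_I(w)+\log\rho(i,I,w)^2-1. \tag{6}$$

Now fix $I$ maximising $\Phi$, and put $n=|I|$. Let $w$ minimise $F_I$. If $I=\emptyset$, put $w=0$.

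**Step c: adding a row.** Rows in the span of those in $I$ go entirely into $T_0$. Let $i$ be any other row. Let $w'$ minimise $F_{I\cup\{i\}}$, and put

$$D=\sum_j\Big(w_j'-w_j-w_j\log\frac{w_j'}{w_j}\Big).$$

Every summand is non-negative. For $I=\emptyset$ the sum is read as $\sum w_j'$.

By (5), $F_I(w')\ge\Phi(I)+D$. By (6) and the maximality of $I$, it follows that $\rho(i,I,w')^2\le e^{1-D}$. So row $i$ is a combination of the rows in $I$ plus a residual $r$ with

$$\sum_jr_j^2/w_j'\le e^{1-D}.$$

Let $L=\{j:w_j'>4w_j\}$. Outside $L$ we have

$$\sum_{j\notin L}r_j^2/w_j\le4e .$$

Since $s-1-\log s\ge s/3$ for $s\ge4$, we also have $\sum_{j\in L}w_j'\le3D$. By Cauchy–Schwarz,

$$\sum_{j\in L}|r_j|\le\sqrt{3De^{1-D}}\le\sqrt3 .$$

Put the combination into $T_0$, the part of $r$ on $L$ into $T_1$, and the rest into $T_2$. This is an $(n,\sqrt{4e})$-decomposition of $A$ with weight $w$. If $n=0$, we are done.

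**Step d: removing a row.** Fix $i\in I$, and put $I'=I\setminus\{i\}$ and $\tau_j=\tau_j(I',w)$. Then $0\le\tau_j\le w_j$ and $\sum\tau_j=n-1$. For every $s>0$,

$$s-\tau_j\log(s/w_j)\ge\tau_j-\tau_j\log(\tau_j/w_j)\ge\tau_j .$$

Inequality (5) for $I'$ therefore gives $\Phi(I')\ge F_{I'}(w)-1$. Together with (6), this yields

$$\Phi(I)=F_{I'}(w)+\log\rho(i,I',w)^2-1\le\Phi(I')+\log\rho(i,I',w)^2 .$$

By maximality, $\rho(i,I',w)\ge1$. Writing $G=G_I(w)$, we obtain $(G^{-1})_{ii}=\rho(i,I',w)^{-2}\le1$. Hence $\operatorname{tr}G^{-1}\le n$.

Let $p_j$ be the columns of $A_I$, and put $u_j=G^{-1/2}p_j/w_j$. The identity $w_j=\tau_j(I,w)=p_j^\top G^{-1}p_j/w_j$ shows that $|u_j|=1$. The definition of $G$ gives $\sum w_ju_ju_j^\top=\mathrm{Id}$.

The set of admissible outputs of $A_I$ is exactly the set $Z$ of Lemma A.2. So $A$ has more than $n/4$ independent outputs at level $1/27$, as required.

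*Proof of part 2.* Condition 3 of Definition 3.1 lets us write $T_2x=\epsilon Bz$, where $z=\sqrt w\,x$ and the rows of $B$ have $L^2$ norm at most one. For admissible $x$ we have $\|z\|_2^2\le n$.

Let $I$ be independent at level $4\epsilon$, put $m=|I|$, and restrict all outputs to $I$. Let $Q$ project $\mathbb R^I$ orthogonally onto the complement of the range of $T_0$. Then $\operatorname{tr}Q\ge m-n$.

For each sign vector $s$, choose an admissible $x$ with $Tx=4\epsilon s$. Pairing with $Qs$ gives

$$4\langle s,Qs\rangle\le m+\sqrt n\,\|B^\top Qs\|_2 .$$

Average over $s$ and use $\|B^\top Q\|_{\mathrm{HS}}^2\le m$. This gives $4(m-n)\le m+\sqrt{nm}$, which is impossible if $m>2n$.

*Proof of part 3.* On the $M$ selected outputs, apply Lemma A.1 to $T_2/\epsilon$ and add the range of $T_0$ to the resulting subspace. The dimension is at most $C\varphi(n,M)$ and the error is at most $2\epsilon$. Extend each vector of the subspace to $\mathcal T$ by copying its value at an assigned selected row within distance $\eta$. This adds at most $\eta$ to the error. ∎

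Corollary 3.1 follows from parts 1 and 3 with $\eta=\epsilon$.

**Theorem 3.2.** *For every real $h\in L^1$ and every $\epsilon>0$, the bounds (3) and (4) hold.*

*Proof.* **Part a: upper bounds.** Fix $\eta>0$. There is a real compactly supported $f$, smooth in continuous time, such that

$$\|h-f\|_1\le2\epsilon,\qquad \alpha:=\int\min\{1,|\hat f|^2/\epsilon^2\}\le\sigma(\epsilon)+\eta. \tag{7}$$

To obtain it, start from $h-g$ with $g$ nearly optimal. In continuous time, convolve with a narrow Gaussian probability density. This does not increase the modulus of the Fourier transform, and it gives a smooth function in $L^1\cap L^2$. Then multiply by a wide cutoff. The cutoffs converge in both $L^1$ and $L^2$, and the integral in (7) is continuous on $L^2$.

Let $f$ be supported in $[-R,R]$, with $R$ an integer, and put $N'=N+2R$. Its outputs on $[0,N)$ depend only on the input on $[-R,N+R)$. Identify this interval with a circle of length $N'$. The outputs are then those of periodic convolution by $f$, which we denote by $H$.

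The operator $H$ is normal on $L^2$ of the circle. Its eigenvalues are $\hat f(k/N')$, where $k/N'$ runs over the frequency domain. Put

$$n=\sum_k\min\{1,|\hat f(k/N')|^2/\epsilon^2\}.$$

Convergence of Riemann sums gives $n/N\to\alpha$.

Let $E$ be the real invariant subspace belonging to eigenvalues of modulus greater than $\epsilon$, and let $P_E$ be the orthogonal projection onto it. Then $HP_E$ has rank at most $n$. By Parseval's identity, each row of $H(\mathrm{Id}-P_E)$ has squared $L^2$ norm at most $\epsilon^2n/N'$.

Take these two operators as $T_0$ and $T_2$, with $w=n/N'$ on the interval. Take convolution by $h-f$ as $T_1$. This is an $(n,2\epsilon)$-decomposition of $T_N$.

The rows of $T_N$ have an $\epsilon$-net of at most $Nb(\epsilon)+1$ rows. Apply parts 2 and 3 of Theorem 3.1, divide by $N$, and let $N\to\infty$ and then $\eta\to0$. We obtain

$$v(8\epsilon)\le2\sigma(\epsilon),\qquad d(5\epsilon)\le C\varphi(\sigma(\epsilon),b(\epsilon)).$$

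**Part b: lower bounds.** The decomposition of Theorem 3.1 need not be time-invariant. We average it along diagonals.

Choose a bounded $h'$, supported in some $[-R,R]$ with $R$ an integer, such that $\|h-h'\|_1\le\epsilon$. Let $N\ge8R$, and put

$$n=4\mathcal V_N(\epsilon),\qquad\delta=101\epsilon .$$

Apply Theorem 3.1 to $T_N$ and absorb $h'-h$ into $T_1$. This gives an $(n,\delta)$-decomposition $T'=T_0+T_1+T_2$ of the kernel $T'(t,j)=h'(t-j)$, where $0\le t<N$. By the construction in Step a, $T_0$ and $T_2$ are measurable simple kernels. Hence all four kernels are bounded and measurable.

Let $J$ consist of those $j\in[R,N-R)$ for which

$$w(j)\le8n/N\qquad\text{and}\qquad\int|T_1(t,j)|\,dt\le8\delta .$$

By Markov's inequality, each condition fails on a set of measure at most $N/8$. So $|J|\ge N/2$.

Restrict all kernels to columns in $J$, extend them by zero in $t$, and regard them as operators on $L^2(J)$. The Schur test and the bound on $w$ give

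$$\|T_1\|_{\mathrm{op}}\le\sqrt8\,\delta,\qquad\|T_2\|_{\mathrm{HS}}\le\sqrt{8n}\,\delta. \tag{8}$$

A function of $\theta$ written to the left of an operator will denote a Fourier multiplier acting on its output. Since $J\subset[R,N-R)$, the operator $T'$ is exactly convolution by $h'$ on $L^2(J)$.

We first bound the measure of $S=\{|\hat h'|>8\delta\}$, which is finite. Let $\psi=1_S/\hat h'$. Then

$$\|\psi T'\|_{\mathrm{op}}\le1,\qquad\|\psi T'\|_{\mathrm{HS}}^2=|S|\,|J|\ge N|S|/2 .$$

The restriction of the multiplier $\psi$ to $L^2[0,N)$ has squared Hilbert–Schmidt norm $N\int|\psi|^2\le N|S|/(64\delta^2)$. With (8), this gives

$$\|\psi T_1\|_{\mathrm{HS}}\le\sqrt{N|S|/8},\qquad\|\psi T_2\|_{\mathrm{HS}}\le\sqrt{n/8}.$$

Let $\Pi$ be the orthogonal projection onto the range of $\psi T_0$. Then $\|\Pi\psi T'\|_{\mathrm{HS}}\le\sqrt n$, and $(\mathrm{Id}-\Pi)\psi T_0=0$. Therefore

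$$\sqrt{N|S|/2}\le\sqrt n+\sqrt{N|S|/8}+\sqrt{n/8},$$

and so

$$|S|\le15\,n/N. \tag{9}$$

Off $S$ we have $\|1_{S^c}T'\|_{\mathrm{op}}\le8\delta$. Project the identity $1_{S^c}T_0=1_{S^c}(T'-T_1-T_2)$ onto the range of its left side, which has dimension at most $n$. By (8),

$$\|1_{S^c}T_0\|_{\mathrm{HS}}\le(8+2\sqrt8)\,\delta\sqrt n .$$

It follows that

$$\|1_{S^c}(T_0+T_2)\|_{\mathrm{HS}}^2\le(8+3\sqrt8)^2\delta^2n\le272\,\delta^2n. \tag{10}$$

For a kernel $B$, define its diagonal average

$$\bar B(k)=\frac1{|J|}\int_JB(j+k,j)\,dj .$$

Then $\bar T'=h'$, and $g'=\bar T_1$ satisfies $\|g'\|_1\le N\delta/|J|\le2\delta$.

The function $h'-g'$ is an average of translates of the columns of $T_0+T_2$. Translation does not change the modulus of a Fourier transform. So Cauchy–Schwarz and (10) give

$$\int_{S^c}|\hat h'-\hat g'|^2\le\frac{\|1_{S^c}(T_0+T_2)\|_{\mathrm{HS}}^2}{|J|}\le544\,\delta^2\,\frac nN. \tag{11}$$

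Put $g=g'+h-h'$. Then $\|g\|_1\le203\epsilon$ and $h-g=h'-g'$. Since $203\epsilon\ge2\delta$, inequalities (9) and (11) yield

$$\sigma(203\epsilon)\le(15+136)\frac nN=604\,\frac{\mathcal V_N(\epsilon)}N .$$

Letting $N\to\infty$ proves the lower bound in (3). The lower bound in (4) follows from $d(\epsilon)\ge v(2\epsilon)$, which is a consequence of (2). ∎

**Theorem 3.3.** *For every real $h\in L^1$, the capacity $c(\epsilon)$ is at least $\Lambda(\epsilon)$ and at least $\sigma(406\epsilon)/900$. It is at most $\Lambda(\epsilon)+C\varphi(\sigma(\epsilon/5),b(\epsilon/5))$.*

*Proof.* **Part a: lower bounds.** Prescribing the values $\pm2\epsilon$ on an independent set gives $c(\epsilon)\ge v(2\epsilon)\log2$. By (3), this is at least $\sigma(406\epsilon)/900$.

Next, restrict to $N$-periodic inputs. The channel becomes a periodic convolution with eigenvalues $\hat h(k/N)$. Let $E$ be the finite-dimensional real invariant subspace belonging to eigenvalues of modulus greater than $2\epsilon$. Let $Z\subset E$ be the orthogonal projection of the unit ball of $L^\infty[0,N)$. It is a convex body in $E$.

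A largest code is a $2\epsilon$-net of the output set. Projecting onto $E$, we see that the image of $Z$ under the convolution is covered by $\mathcal P_N(\epsilon)$ translates of $2\epsilon Z$. Comparing volumes gives

$$\log\mathcal P_N(\epsilon)\ge\sum_k\log_+\frac{|\hat h(k/N)|}{2\epsilon}.$$

The function being sampled is continuous, and it has compact support in continuous time. Hence $c(\epsilon)\ge\Lambda(\epsilon)$.

**Part b: upper bound.** Use $f,N',H,E,n$ from Part a of the preceding proof. Admissible inputs on the circle have $L^2$ norm at most $\sqrt{N'}$.

Their images under $HP_E$ lie in an ellipsoid with semi-axes $\sqrt{N'}\,|\hat f(k/N')|>\epsilon\sqrt{N'}$. By a volume comparison, this ellipsoid is covered by at most

$$Q=\prod_{|\hat f(k/N')|>\epsilon}\frac{3|\hat f(k/N')|}{\epsilon}$$

Euclidean balls in $E$ of radius $\epsilon\sqrt{N'}$.

Consequently, all outputs of $H$ lie in at most $Q$ translates of

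$$\{H'z:\|z\|_2^2\le2N'\},\qquad H'=\epsilon P_E+H(\mathrm{Id}-P_E).$$

The operator $H'$ is a periodic convolution. Each of its rows has squared $L^2$ norm $\epsilon^2n/N'$.

Restrict the outputs to $M\le Nb(\epsilon)+1$ instants whose rows form an $\epsilon$-net for $T_N$. By Lemma A.1, each translate is covered by $\exp(C\varphi(n,M))$ supremum-norm balls of radius $2\epsilon$. Replacing $f$ by $h$ adds $2\epsilon$ to the radius. Passing to all instants adds a further $\epsilon$.

A ball of radius $5\epsilon$ contains at most one output of a code at level $5\epsilon$. Therefore

$$\log\mathcal P_N(5\epsilon)\le\log Q+C\varphi(n,M).$$

The product $Q$ has at most $n$ factors. Also,

$$|\hat f|\le|\hat h|+2\epsilon\le12\epsilon\max\{1,|\hat h|/(10\epsilon)\}.$$

Hence

$$\log Q\le\sum_k\log_+\frac{|\hat h(k/N')|}{10\epsilon}+n\log36 .$$

Divide by $N$, and let $N\to\infty$ and then $\eta\to0$ in (7). This gives $c(5\epsilon)\le\Lambda(5\epsilon)+C\varphi(\sigma(\epsilon),b(\epsilon))$. ∎

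**Proposition 3.4.** *For the rows $W^{\otimes k}(\cdot|u)$ and $0<\epsilon<1$, both $\mathcal N(\epsilon)$ and $\mathcal V(\epsilon)$ have exponential growth rate $C_W$.*

*Proof.* Consider a code with maximal error probability $\beta$. Restricted to their decoding sets, its rows have disjoint supports and masses at least $1-\beta$. The full rows therefore satisfy (1) at level $1-2\beta$. The channel coding theorem and (2) give both lower bounds.

For the upper bounds, let $q$ be the capacity-achieving output distribution. It satisfies $D(W(\cdot|u)\,\|\,q)\le C_W$ for every input letter [20]. Fix $\eta>0$, and let $T_1$ consist of the entries with

$$W^{\otimes k}(y|u)>e^{k(C_W+\eta)}q^{\otimes k}(y).$$

By Chebyshev's inequality, the row sums of $T_1$ tend to zero uniformly.

Let $T_2$ consist of the remaining entries, and let $T_0=0$. Every row $r$ of $T_2$ satisfies

$$\sum_y\frac{r(y)^2}{q^{\otimes k}(y)}\le e^{k(C_W+\eta)} .$$

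For large $k$, this is an $(n,\epsilon/2)$-decomposition with $n=4\epsilon^{-2}e^{k(C_W+\eta)}$ and $w=nq^{\otimes k}$. There are $e^{O(k)}$ rows, so part 3 of Theorem 3.1 gives $\mathcal N(\epsilon)=O(kn)$. Since $\eta$ is arbitrary and $\mathcal V(\epsilon)\le\mathcal N(\epsilon/2)$, both upper bounds follow. ∎
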